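\documentclass[a4paper,fleqn,11pt]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\hh}{\mathbb{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\de}{\stackrel{d}{=}}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\newcommand{\bx}[1]{\bar X^{(#1)}}
\newcommand{\bs}[1]{\bar S^{(#1)}}

\begin{document}

\title[Recovery in heavy traffic]{Recovering a L\'evy process from its all-time suprema in the heavy-traffic regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a centred nondeterministic L\'evy process, and put $\bx a=\sup_{t\ge0}(X_t-at)$ and $\bs a=\max_{n\ge0}(X_n-an)$. As $a\downarrow0$, the two families have the same scaling limits. We ask how much of $X$ they retain before the limit is taken. We prove that the laws of $\bx{a_n}$ along any sequence $a_n\downarrow0$ determine the law of $X$, unless $X$ is spectrally negative or is a compound Poisson process with exponential jumps minus a subordinator. Outside these classes, if $\ee|X_1|^p<\infty$ for some $p>1$, the suprema of a different process cannot even agree with those of $X$ to all orders in $a$, in the bounded Lipschitz distance. The same holds for centred random walks whose steps do not have an exactly exponential right tail. Each exceptional class contains counterexamples, but the laws of $\bx{a_n}$ and $\bs{a_n}$ together always determine $X$. If $X$ has unbounded variation, the laws of $\bs a$ at two values of $a$ suffice. We deduce a converse of the heavy-traffic invariance principle.
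\end{abstract}

\maketitle

\section{Introduction}
Let $X\equiv\{X_t:t\ge0\}$ be a nondeterministic L\'evy process with $\ee X_1=0$. For $a>0$, consider its all-time supremum under the drift $-a$, and the maximum of the corresponding random walk skeleton:
\[
\bx a=\sup_{t\ge0}(X_t-at),\qquad \bs a=\max_{n\ge0}(X_n-an).
\]
Both are finite and tend to infinity as $a\downarrow0$. Kosi\'nski, Boxma and Zwart \cite{KBZ} proved that, for a normalizing function $\Delta(a)\to0$, either of $\Delta(a)\bx a$ and $\Delta(a)\bs a$ converges in law exactly when the other does, and to the same limit. That limit keeps little of $X$. It is exponential whenever the variance is finite, and it is common to a whole stable domain of attraction; see Kingman \cite{Kingman}, Boxma and Cohen \cite{BoxmaCohen}, and Shneer and Wachtel \cite{SW}. This suggests the inverse question: how much of $X$ do the laws of $\bx a$ and $\bs a$ keep when $a$ is small but positive, and do they keep the same amount?

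The purpose of this paper is to show that, with explicit exceptions, they keep everything, including the negative jumps. The exceptions differ for the two families. For a spectrally negative stable process of index $\alpha\in(1,2)$, the laws of $\bx{a_n}$, $a_n\downarrow0$, determine the process if and only if $\sum_n a_n^{1/(\alpha-1)}=\infty$. Any two of the laws of $\bs a$ determine it.

In queueing terms, $\bx a$ is the stationary workload of a fluid queue with spare capacity $a$, and we are asking whether the input can be identified from workload distributions near saturation. Inverse problems for queues have a long history; see Kalashnikov and Rachev \cite{KR}. If the input is known to be centred and spectrally positive, the Pollaczek--Khinchine formula recovers it from one workload law. Estimation for spectrally positive inputs is treated by Ravner, Boxma and Mandjes \cite{RBM}. For two-sided inputs, a workload law reveals only one of the two Wiener--Hopf factors.

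The closest earlier result is due to Kwa\'snicki \cite{Kwasnicki}. Settling a conjecture of Chaumont and Doney \cite{CD}, which originates in Vigon's thesis, he proved that the laws of $X_t^+$ at all times determine $X$ unless they are trivial, and likewise for random walks. He also discusses earlier work of Ostrovski\u{\i} and Ulanovski\u{\i} on this statement. By Spitzer's formula, the laws of $X_t^+$ determine those of all $\bx a$ and $\bs a$. For centred processes we therefore start from less information, and we need it only approximately. The use of the Nevanlinna class, and in particular Lemma~\ref{lem:closure}(ii) below, comes from \cite{Kwasnicki}.

Our main result, Theorem~\ref{thm:main}, bounds from below the distance between the suprema of a centred process and those of any other process, provided the first is not in one of the classes that we call memoryless. To prove it, we expand the Wiener--Hopf factorization in powers of $a$. Agreement to all orders forces the ladder heights to satisfy an integrated Cauchy equation, and this identifies the exceptions.

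Section~\ref{PRE} sets up the notation and the analytic tools. Section~\ref{MR} states and proves Theorem~\ref{thm:main}. Section~\ref{SI} treats the memoryless processes, the cases in which one or two drifts suffice, and the converse of the invariance principle of Szczotka and Woyczy\'nski \cite{SzW}.

\section{Preliminaries and notation}
\label{PRE}
An {\it input} $Z$ is a L\'evy process $\{Z_t:t\ge0\}$ or a random walk $\{Z_t:t=0,1,\dots\}$ that starts at zero and is not deterministic. It is {\it centred} if $\ee Z_1=0$. We write
\[
M_a=\sup_t\,(Z_t-at).
\]
Objects belonging to a second input $\tilde Z$ carry a tilde. A collection of laws {\it determines} $Z$ if every input of the same kind that produces the same laws is distributed as $Z$. No moment assumption is made on the second input. Sequences $a_n\downarrow0$ are strictly decreasing.

A L\'evy input is {\it memoryless} if it has no positive jumps, or if it is a compound Poisson process with exponential jumps minus an independent subordinator. A random walk is {\it memoryless} if $\pp(Z_1>x)=re^{-\eta x}$ for all $x\ge0$ and some $r,\eta>0$.

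Transforms are evaluated at $\lambda=iy$, $y\in\rr$, unless they have been extended to $\hh=\{\re\lambda>0\}$. For a L\'evy input we write $\ee e^{\lambda Z_t}=e^{-t\psi(\lambda)}$, call $\psi$ the exponent, and denote the L\'evy measure by $\nu$. If there is no Brownian component, Tonelli's theorem gives
\begin{equation}
\label{eq:BV}
\frac1\pi\int_\rr\frac{\re\psi(iy)}{1+y^2}\,dy=\int_\rr\left(1-e^{-|x|}\right)\nu(dx).
\end{equation}
Otherwise the left side is infinite. Thus it is finite exactly when $Z$ has bounded variation. For a random walk we write $\varphi(\lambda)=\ee e^{\lambda Z_1}$, and $\nu$ is the law of $Z_1$. For $a\ge0$ put, in the two cases respectively,
\[
Q_a(\lambda)=\psi(\lambda)+a\lambda,\qquad Q_a(\lambda)=1-e^{-a\lambda}\varphi(\lambda).
\]
The second expression is the exponent of the walk $Z_n-an$ run at the epochs of a unit Poisson process. In both cases, then, $Q_a$ is the exponent of a nonzero L\'evy process with all-time supremum $M_a$.

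Let $N$ be the field of quotients $g/h$ of bounded holomorphic functions on $\hh$, with $h\not\equiv0$. The Smirnov class $N^+$ is the subring in which $h$ can be taken outer. Members of $N$ are identified with their boundary values, which are defined almost everywhere. We use the following standard facts; see \cite[Chapter II]{Garnett}.
\begin{itemize}
\item[(A)] If $0\ne F\in N$, then $\log|F(iy)|/(1+y^2)$ is integrable, and the zeros $\lambda_j$ of $F$ in $\hh$ satisfy $\sum_j\re\lambda_j/(1+|\lambda_j|^2)<\infty$. Moreover, $F=OI_1/I_2$ with $O$ outer and $I_1,I_2$ coprime inner functions, and $F\in N^+$ exactly when $I_2$ is constant.
\item[(B)] The outer functions are the units of $N^+$. They include all holomorphic functions with positive real part. A member of $N^+$ with bounded, or square integrable, boundary values lies in the Hardy space $H^\infty$, or $H^2$, respectively.
\item[(C)] If $F\in N^+$ has polynomially bounded boundary values, then $F(\lambda)=\int e^{\lambda x}\,T(dx)$ for a tempered distribution $T$ supported in $(-\infty,0]$. This is the Paley--Wiener theorem applied to $F/(1+\lambda)^m$. In particular, if two L\'evy exponents differ by a member of $N^+$, their L\'evy measures agree on $(0,\infty)$.
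\end{itemize}
A {\it weight} is a measurable function $W\ge0$ on $i\rr$ such that $\log^+W(iy)/(1+y^2)$ is integrable. Sums and products of weights are weights.

\begin{lemma}
\label{lem:closure}
{\rm(i)} If $g_n\in N^+$, $|g_n|\le W$ for a weight $W$, and $g_n\to g$ almost everywhere on $i\rr$, then $g\in N^+$.

{\rm(ii)} If $0\ne g\in N^+$ and $gf^k\in N^+$ for every $k\ge1$, then $f\in N^+$.
\end{lemma}
\begin{proof}
(i) Let $O$ be outer with boundary modulus $1/(1+W)$. The functions $Og_n$ lie in the unit ball of $H^\infty$, which is weak-$*$ closed. Hence $Og\in H^\infty$.

(ii) We have $f\in N$; write $f=OI_1/I_2$ as in (A). Every power of $I_2$ divides the inner factor $I$ of $g$, so $|I|\le|I_2|^k$ on $\hh$ for all $k$. Thus $I_2$ is constant.
\end{proof}

A {\it Bernstein function} is the Laplace exponent of a possibly killed subordinator. A nonzero Bernstein function $\kappa$ has positive real part on $\hh$, so it is outer. Its L\'evy--Khinchine representation gives
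\begin{equation}
\label{eq:Bern}
|\kappa(\lambda)|\le4(1+|\lambda|/s)\,\kappa(s),\qquad \re\lambda\ge0,\ s>0.
\end{equation}

\begin{lemma}
\label{lem:inner}
Let $\kappa$ be a nonzero Bernstein function such that $I(\lambda)=\kappa(\lambda)/\kappa(-\lambda)$ belongs to $N^+$. Then, for some $c>0$, either $I\equiv-1$ and $\kappa(\lambda)=c\lambda$, or $\kappa=c(1+I)$.
\end{lemma}
\begin{proof}
On the axis $I=e^{2i\arg\kappa}$, so $I$ is inner. If $I\equiv-1$, then $\re\kappa(iy)\equiv0$ and $\kappa$ is a pure drift. Otherwise $1+I$ has positive real part on $\hh$. Its boundary values $2\cos(\arg\kappa)e^{i\arg\kappa}$ are nonzero almost everywhere. The bounded harmonic functions $\arg(1+I)$ and $\arg\kappa$ thus have the same boundary values, and so they coincide. Hence $\kappa/(1+I)$ is a positive constant.
\end{proof}

By the Wiener--Hopf factorization, the exponent of a nonzero L\'evy process has the form $\kappa(-\lambda)\hat\kappa(\lambda)$, with nonzero Bernstein functions $\kappa$ and $\hat\kappa$. See \cite[Chapter 6]{Kyprianou}, and \cite[XVIII.3]{Feller} for the compound Poisson case. In particular,
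\begin{equation}
\label{eq:WH}
Q_a(\lambda)=\kappa_a(-\lambda)\hat\kappa_a(\lambda),\qquad
\ee e^{-\lambda M_a}=\frac{\kappa_a(0)}{\kappa_a(\lambda)}.
\end{equation}
The second identity holds for $\re\lambda\ge0$ whenever $M_a<\infty$. If $Z$ is centred, then $\kappa_0(0)=0$. We record three consequences. First, by \eqref{eq:Bern},
\begin{equation}
\label{eq:lower}
|\ee e^{\lambda M_a}|\ge\frac{\ee e^{-M_a}}{4(1+|\lambda|)}.
\end{equation}
Second, $Q_a(\lambda)\ee e^{\lambda M_a}$ is a nonzero Bernstein function. If $M_a$ and $\tilde M_a$ are finite, it follows that
\begin{equation}
\label{eq:U}
U_a:=R_a\,\frac{\ee e^{\lambda\tilde M_a}}{\ee e^{\lambda M_a}}\quad\text{is outer, where}\quad R_a:=\frac{\tilde Q_a}{Q_a}.
\end{equation}
Third, put $\omega=\re\psi$ for a L\'evy input and $\omega=(1-|\varphi|^2)/2$ for a random walk. This is the exponent of a nonzero symmetric L\'evy process. Factorizing it and using (A), we see that
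\begin{equation}
\label{eq:omega}
1/\omega\ \text{is a weight},\quad\text{while}\quad |Q_a|\ge\omega\quad\text{for all}\quad a\ge0.
\end{equation}

Finally, $\dbl(M,\tilde M)$ is the supremum of $|\ee g(M)-\ee g(\tilde M)|$ over real $1$-Lipschitz functions $g$ with $|g|\le1$.

\section{Main theorem}
\label{MR}
\begin{theorem}
\label{thm:main}
Let $Z$ be a centred input that is not memoryless. Let $\tilde Z$ be an input of the same kind, with a different law, such that $\tilde M_a<\infty$ for all $a>0$. Then there exist $c>0$ and an integer $k$ such that
\begin{equation}
\label{eq:main}
\dbl(M_a,\tilde M_a)\ge c\,a^k\,\ee e^{-M_a}\quad\text{for all sufficiently small}\quad a>0.
\end{equation}
In particular, for every sequence $a_n\downarrow0$, the laws of $M_{a_n}$ determine $Z$. If $\ee|Z_1|^p<\infty$ for some $p\in(1,2]$, then $\ee e^{-M_a}$ may be replaced in \eqref{eq:main} by $a^{1/(p-1)}$.
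\end{theorem}
\begin{remark}
Two comments on the statement:
\begin{itemize}
\item The variables in \eqref{eq:main} are not normalized, and no limit theorem is assumed. The constants depend on both inputs. The bound carries over to the total variation and Wasserstein distances, which dominate $\dbl$ up to a constant.
\item None of the memoryless classes can be omitted from the list of exceptions, by Proposition~\ref{prop:mem}. In general the sequence $a_n$ cannot be replaced by a finite set, by Remark~\ref{rem:finite}.
\end{itemize}
\end{remark}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varepsilon(a)=\dbl(M_a,\tilde M_a)/\ee e^{-M_a}$ and suppose that \eqref{eq:main} fails for all $c$ and $k$. Then there is a sequence of values $a\downarrow0$, all less than one, along which $\varepsilon(a)=o(a^k)$ for every $k$. In Steps 1--4, $a$ runs through this sequence.

\smallskip\noindent{\it Step 1: $R_0$ is outer.}
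The characteristic functions of $M_a$ and $\tilde M_a$ differ by at most $2(1+|\lambda|)\dbl(M_a,\tilde M_a)$. Hence \eqref{eq:lower} gives
\begin{equation}
\label{eq:approx}
|U_a-R_a|\le8(1+|\lambda|)^2\varepsilon(a)|R_a|.
\end{equation}
By \eqref{eq:omega}, all the $R_a$ are bounded by the weight $C(1+|\lambda|)^2/\omega$, and $R_a\to R_0$ almost everywhere. Lemma~\ref{lem:closure}(i), applied to $U_a$, yields $R_0\in N^+$. Since $\ee e^{-\tilde M_a}\ge(1-\varepsilon(a))\ee e^{-M_a}$, the argument also applies with the inputs exchanged. Thus $1/R_0\in N^+$.

\smallskip\noindent{\it Step 2: $1/Q_0\in N^+$.}
For L\'evy inputs let $z_a=a\lambda$ and $f=1/Q_0$. For random walks let $z_a=1-e^{-a\lambda}$ and $f=\varphi/Q_0=1/Q_0-1$. In both cases $z_a\in N^+$, $|z_a|\le a|\lambda|$ and $z_a/a\to\lambda$. Direct computation gives
\[
Q_a=Q_0(1+z_af),\qquad R_a=R_0+\frac{Dz_a}{1+z_af},\qquad\text{where}\quad D=\frac{1-R_0}{Q_0}.
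\]
We show by induction that $Df^k\in N^+$ for all $k\ge0$. Assume this for all exponents smaller than $k$. The finite geometric expansion of $1/(1+z_af)$ gives
\[
\frac1{a^{k+1}}\Bigg(U_a-R_0-\sum_{j=0}^{k-1}D(-f)^jz_a^{j+1}\Bigg)
=\frac{U_a-R_a}{a^{k+1}}+D(-f)^k\left(\frac{z_a}a\right)^{k+1}\frac{Q_0}{Q_a}.
\]
The left side belongs to $N^+$. By \eqref{eq:omega} and \eqref{eq:approx}, the right side is bounded by a weight independent of $a$, and it tends almost everywhere to $D(-f)^k\lambda^{k+1}$. Since $\lambda$ is outer, Lemma~\ref{lem:closure}(i) completes the induction. The inputs have different laws, so $D\ne0$. Lemma~\ref{lem:closure}(ii) now gives $f\in N^+$, and hence $1/Q_0\in N^+$.

\smallskip\noindent{\it Step 3: the ladder heights are arithmetic.}
Write $\kappa,\hat\kappa$ for $\kappa_0,\hat\kappa_0$. By Step 2,
\[
I(\lambda)=\frac{\kappa(\lambda)}{\kappa(-\lambda)}=\frac{\kappa(\lambda)\hat\kappa(\lambda)}{Q_0(\lambda)}\in N^+,
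\]
so Lemma~\ref{lem:inner} applies. If $\kappa(\lambda)=c\lambda$, then $Q_0\in N^+$, and $\nu(0,\infty)=0$ by (C). This is impossible for a centred walk, and it makes a L\'evy input memoryless. Therefore $\kappa=c(1+I)$.

In particular $\kappa$ is bounded. As $\kappa(0)=0$, we can write $\kappa=m(1-\hat G)$, where $m>0$ and $\hat G$ is the Laplace transform of a probability law $G$ on $(0,\infty)$. On the axis $|\kappa-c|=c$. With $q=1-c/m$, this reads
\[
|\hat G|^2=1-2q+2q\re\hat G.
\]
Inverting the transforms and evaluating the resulting measures on $(x,\infty)$, we obtain, with $\bar G(x)=G(x,\infty)$,
\begin{equation}
\label{eq:ICFE}
\int\bar G(x+v)\,G(dv)=q\,\bar G(x),\qquad x\ge0.
\end{equation}
Equations of this type go back to Puri and Rubin \cite{PR}. We use the following theorem of Lau and Rao \cite{LR}. Let $\mu$ be a $\sigma$-finite measure on $(0,\infty)$ that is not carried by $h\zz$ for any $h>0$. Then every nonnegative locally integrable solution of $F(x)=\int F(x+v)\,\mu(dv)$, $x\ge0$, is almost everywhere a constant multiple of an exponential function.

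Suppose that $G$ is not carried by any $h\zz$. Then $G$ is not a point mass, so \eqref{eq:ICFE} at $x=0$ shows that $q>0$. By the theorem just quoted, $G$ is exponential, say with rate $\eta$. Thus $\kappa(\lambda)=m\lambda/(\lambda+\eta)$ and
\[
Q_0(\lambda)=\frac{r\lambda}{\lambda-\eta}+\phi(\lambda),\qquad
r=m\hat\kappa(\eta),\qquad
\phi(\lambda)=m\lambda\,\frac{\hat\kappa(\lambda)-\hat\kappa(\eta)}{\lambda-\eta}.
\]
The first term is the exponent of a compound Poisson process with rate $r$ and jump law $G$, and $\phi\in N^+$. By (C), $\nu(x,\infty)=re^{-\eta x}$ for $x\ge0$. If $Z$ is a walk, it is therefore memoryless. If $Z$ is a L\'evy process, $\phi$ is the exponent of the process $Y$ obtained by deleting its positive jumps. Then $\ee e^{sY_1}=e^{-\phi(s)}\le1$ for all $s>0$, so $-Y$ is a subordinator and $Z$ is again memoryless. We conclude that $G$ is carried by some $h\zz$.

\smallskip\noindent{\it Step 4: the arithmetic case is impossible.}
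By Steps 1 and 2, $1/\tilde Q_0\in N^+$. Hence $\tilde I(\lambda)=\tilde\kappa(\lambda)/\tilde\kappa(-\lambda)$ is inner as well. The quotient $I/\tilde I$ is $R_0$ times a quotient of products of Bernstein functions. It is thus outer and unimodular on the axis, hence constant. By conjugate symmetry the constant is real, so $\tilde I=\pm I$. Now $I=\kappa/c-1$ is strictly increasing on $(0,\infty)$, and Lemma~\ref{lem:inner} gives $\tilde\kappa=\tilde c(1\pm I)$. Since $\tilde\kappa$ is nondecreasing, the sign is $+$, and $\tilde\kappa$ is proportional to $\kappa$. It follows that $Q_0$ and $\tilde Q_0$ vanish at $2\pi i/h$. Both inputs therefore live on $h\zz$, and $Q_0$, $\tilde Q_0$, $\omega$ are bounded and have period $2\pi i/h$.

Fix $\theta\in\rr$ and choose $y_a\in(2\pi/h)\zz$ with $ay_a\to\theta$. The functions $U_a(\lambda+iy_a)$ lie in $N^+$. By periodicity and \eqref{eq:omega}, $|R_a(\lambda+iy_a)|\le C(1+|\lambda|)/\omega(\lambda)$. Also $(1+|y_a|)^2\varepsilon(a)\to0$. Hence, by \eqref{eq:approx} and Lemma~\ref{lem:closure}(i), the limit of $R_a(\lambda+iy_a)-1$ lies in $N^+$. With $g=\tilde Q_0-Q_0\ne0$, this says, in the two cases respectively, that
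\[
\frac g{\psi+i\theta}\in N^+,\qquad\frac g{e^{i\theta}-\varphi}\in N^+,\qquad\text{for all}\quad\theta\in\rr.
\]
In the L\'evy case, suppose that $F_\theta=g\psi^k/(\psi+i\theta)\in N^+$ for all $\theta$. As $\theta\to\infty$, $i\theta F_\theta\to g\psi^k$ boundedly, so $g\psi^k\in N^+$. Then $g\psi^{k+1}/(\psi+i\theta)=g\psi^k-i\theta F_\theta\in N^+$. By induction, $g\psi^k\in N^+$ for every $k\ge0$. In the random walk case, for $0\le k<n$,
\[
\frac{g\varphi^k}{1-\varphi^n}=\frac1n\sum_{w^n=1}\frac{w^{k+1}g}{w-\varphi}\in N^+.
\]
These functions are bounded by $2/\omega$, and letting $n\to\infty$ gives $g\varphi^k\in N^+$.

In either case Lemma~\ref{lem:closure}(ii) yields $Q_0\in N^+$, so $\nu(0,\infty)=0$ by (C). A centred input on $h\zz$ must have positive jumps. This contradiction proves \eqref{eq:main}. The assertion about sequences follows, because finiteness of all $\tilde M_{a_n}$ implies finiteness of all $\tilde M_a$.

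\smallskip\noindent{\it Step 5: the polynomial bound.}
Let $\ee|Z_1|^p<\infty$ with $p\in(1,2]$. The inequalities of Doob and von Bahr--Esseen give $\pp(\sup_{t\le n}Z_t>x)\le2n\ee|Z_1|^p/x^p$ for integers $n\ge1$. Therefore
\[
\pp(M_a>an)\le\sum_{j\ge0}\pp\Big(\sup_{t\le2^jn}Z_t>2^{j-1}an\Big)\le Cn^{1-p}a^{-p}.
\]
For small $a$ we can thus choose $L=an$ with $1\le L\le C'a^{-1/(p-1)}$ and $\pp(M_a\le L)\ge1/2$. By concavity $\kappa_a(1)\le L\kappa_a(1/L)$, so \eqref{eq:WH} gives $\ee e^{-M_a}\ge L^{-1}\ee e^{-M_a/L}\ge1/(2eL)$.
\end{proof}

\begin{corollary}
\label{cor:pair}
For every centred nondeterministic L\'evy process $X$ and every sequence $a_n\downarrow0$, the laws of $\bx{a_n}$ and $\bs{a_n}$, $n\ge1$, together determine $X$.
\end{corollary}
\begin{proof}
It suffices to show that $X$ and its skeleton are not both memoryless. If the skeleton is, then $\ee e^{sX_1}\sim C/(\eta-s)$ as $s\uparrow\eta$, for some finite $\eta$. If $X$ is, then $\ee e^{sX_1}$ either is finite for all $s>0$, or blows up faster than any power at its abscissa of convergence.
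\end{proof}

\section{Special instances}
\label{SI}
We first examine the inputs that Theorem~\ref{thm:main} leaves out. We then turn to inputs for which much less than a sequence of drifts is needed, and finally return to limit theorems.

\subsection{Memoryless processes}
Let $Z$ be centred and memoryless. Let $\eta$ be the rate of the exponential law of its positive jumps, with $\eta=\infty$ if there are none. The function $s^{-1}\log\ee e^{sZ_1}$ is continuous and strictly increasing on $(0,\eta)$, and tends to zero as $s\downarrow0$. Let $\Delta(\cdot)$ be its inverse, so that $\Delta(a)$ is the unique root of $Q_a$ in $(0,\eta)$. Overshoots are exponential with rate $\eta$, or zero if $\eta=\infty$. The exponential martingale therefore gives the classical formula
\begin{equation}
\label{eq:exp}
\pp(M_a>x)=\left(1-\frac{\Delta(a)}\eta\right)e^{-\Delta(a)x},\qquad x\ge0.
\end{equation}
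Thus $\Delta(\cdot)$ is the heavy-traffic normalizing function. It also governs identifiability, through a condition of M\"untz type.

\begin{proposition}
\label{prop:mem}
Let $Z$ be a centred memoryless input, and let $a_n\downarrow0$ lie in the domain of $\Delta(\cdot)$.
\begin{enumerate}
\item[(i)] If $\sum_n\Delta(a_n)=\infty$, the laws of $M_{a_n}$ determine $Z$.
\item[(ii)] Suppose that $\sum_n\Delta(a_n)<\infty$, and that $\nu(dx)\ge c|x|^{-\gamma}dx$ on $(-\infty,-L]$ for some $c,\gamma,L>0$. Then some centred input $\tilde Z$ of the same kind, with a different law, satisfies $\tilde M_{a_n}\de M_{a_n}$ for all $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\Delta_n=\Delta(a_n)$.

(i) By \eqref{eq:WH} and \eqref{eq:exp}, $Q_{a_n}$ is a Bernstein function times $(1-\lambda/\Delta_n)/(1-\lambda/\eta)$. So it lies in $N$ and vanishes at $\Delta_n$. If $\tilde M_{a_n}\de M_{a_n}$, then \eqref{eq:U} gives
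\[
\tilde Q_{a_n}-Q_{a_n}=(U_{a_n}-1)Q_{a_n}.
\]
The left side is $g$ or $e^{-a_n\lambda}g$, where $g=\tilde Q_0-Q_0$. Hence $g\in N$ and $g(\Delta_n)=0$ for all $n$. By (A), $g=0$.

(ii) Define
\[
B(\lambda)=\prod_n\frac{\lambda-\Delta_n}{\lambda+\Delta_n},\qquad
H(\lambda)=B(\lambda)\exp\left(-L\lambda-\lambda^{1/2}-\lambda^{-1/2}\right).
\]
On the axis $|B|=1$ and $(B'/B)(iy)=-\sum_n2\Delta_n/(y^2+\Delta_n^2)$. Each derivative of $B(iy)$ is therefore bounded by a polynomial in $1/|y|$. It follows that $H(iy)$ is a Schwartz function, all of whose derivatives vanish at zero. Moreover, $e^{L\lambda}H$ is bounded on $\hh$ and real on $(0,\infty)$. By (C), $H(\lambda)=\int e^{\lambda x}h(x)\,dx$ for a nonzero real Schwartz function $h$ supported in $(-\infty,-L]$, with $\int h(x)\,dx=\int xh(x)\,dx=0$.

For small $\delta>0$, the measure $\nu(dx)+\delta h(x)\,dx$ is nonnegative. Thus $\tilde Q_0=Q_0-\delta H$ defines a centred memoryless input with the same $\eta$. Since $H(\Delta_n)=0$, we have $\tilde\Delta(a_n)=\Delta_n$, and \eqref{eq:exp} completes the proof.
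\end{proof}

For a centred spectrally negative stable process of index $\alpha\in(1,2)$, $\Delta(a)$ is a multiple of $a^{1/(\alpha-1)}$ and the tail condition in (ii) holds. This gives the criterion stated in the introduction. Without the tail condition, we make no claim about summable sequences.

\begin{remark}
\label{rem:finite}
Let $Z$ be a centred L\'evy process with a Brownian component, exponential positive jumps, and negative jumps as in (ii). It is not memoryless. The law of $M_a$ depends only on $\eta$ and on the two positive roots of the meromorphic extension of $Q_a$; see \cite{LM}. Given finitely many drifts, take all the corresponding roots as the zeros of $B$. The construction above then gives a different input with the same suprema at those drifts.
\end{remark}

\subsection{Processes of unbounded variation}
The counterexamples above have $Q_0\in N$. When this fails, two drifts suffice. In a similar spirit, Chaumont and Doney \cite[Section 3]{CD} showed that two convolution powers on a half-line determine a law under certain complete monotonicity or analyticity assumptions.

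\begin{proposition}
\label{prop:two}
Let $Z$ be a centred input with $Q_0\notin N$. Then \eqref{eq:main} holds with $k=1$, and for any $0<a_1<a_2$ the laws of $M_{a_1}$ and $M_{a_2}$ determine $Z$. This applies to
\begin{enumerate}
\item[(i)] the skeleton of any centred L\'evy process of unbounded variation;
\item[(ii)] any centred stable process of index $\alpha\in(1,2)$ that has positive jumps.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\tilde Z$ have a different law. If $\varepsilon(a)=o(a)$ along a sequence, then Step 1 and the case $k=0$ of Step 2 give $R_0,D\in N^+$. Hence $Q_0=(1-R_0)/D\in N$, a contradiction.

Next, suppose that the laws agree at $a_1$ and $a_2$, and let $g=\tilde Q_0-Q_0$. By \eqref{eq:U}, $g/Q_{a_1}$ and $g/Q_{a_2}$ are nonzero members of the field $N$. So $w=Q_{a_1}/Q_{a_2}\in N$. In the two cases respectively,
\[
w-1=\frac{(a_1-a_2)\lambda}{Q_{a_2}},\qquad
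e^{a_1\lambda}w-e^{a_2\lambda}=\frac{e^{a_1\lambda}-e^{a_2\lambda}}{Q_{a_2}}.
\]
Thus $Q_{a_2}\in N$, and again $Q_0\in N$.

In case (i), $\log|\varphi|=-\re\psi$, so $\varphi\notin N$ by \eqref{eq:BV} and (A). In case (ii), $\psi(\lambda)=-c_+(-\lambda)^\alpha-c_-\lambda^\alpha$ with $c_+>0$. Then $\psi(\lambda)/\lambda^\alpha$ takes two different constant values on the two halves of the axis. By (A), no member of $N$ does so.
\end{proof}

If the small-scale fluctuations are somewhat stronger, one drift is enough, provided that both kinds of supremum are observed. Condition \eqref{eq:growth} below holds for every process with a Brownian component and for every stable process of index $\alpha\in(1,2)$.

\begin{proposition}
\label{prop:one}
Let $a>0$, and let $X$ be a centred L\'evy process such that
\begin{equation}
\label{eq:growth}
\frac{\re\psi(iy)}{y\log y}\to\infty\quad\text{as}\quad y\to\infty.
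\end{equation}
Then the law of $\bs a$ determines $X$ among L\'evy processes of unbounded variation. The laws of $\bs a$ and $\bx a$ together determine $X$ among all L\'evy processes.
\end{proposition}
\begin{proof}
Let $\tilde X$ have a different law but the same law of the skeleton maximum. In this proof $\varphi$ and $\tilde\varphi$ denote the transforms of $X_1-a$ and $\tilde X_1-a$. By \eqref{eq:U}, $U=(1-\tilde\varphi)/(1-\varphi)$ is outer, so
\[
0\ne V:=1-U=\frac{\tilde\varphi-\varphi}{1-\varphi}\in N^+.
\]
Since $a>0$ and \eqref{eq:growth} holds, $|1-\varphi(\lambda)|\ge c\min(1,|\lambda|)$. Put $r(y)=\re\tilde\psi(iy)$. For large $y$ we have $|V(iy)|\le Ce^{-\min(y,r(y))}$, so (A) gives
\begin{equation}
\label{eq:min}
\int_1^\infty\frac{\min(y,r(y))}{y^2}\,dy<\infty.
\end{equation}
The function $\sqrt r$ is subadditive. Hence $r\ge r(y)/4$ on at least half of $[y/3,2y/3]$, and this interval contributes at least $c\min(1,r(y)/y)$ to \eqref{eq:min}. Thus $r(y)=o(y)$. Now \eqref{eq:min} and \eqref{eq:BV} show that $\tilde X$ has bounded variation, which proves the first claim.

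Suppose in addition that the continuous suprema have the same law. Let $\kappa_a$ be the factor in \eqref{eq:WH} for the L\'evy input $X$. We show that
\begin{equation}
\label{eq:log}
\kappa_a(s)=O(\log s)\quad\text{as}\quad s\to\infty.
\end{equation}
By \eqref{eq:Bern} and \eqref{eq:WH}, this gives $|\psi(iy)|=O(y\log y)$, contrary to \eqref{eq:growth}. Spitzer's formula for $\tilde X$ \cite[Theorem 48.1]{Sato} reads
\begin{equation}
\label{eq:Spitzer}
\log\frac{\kappa_a(s)}{\kappa_a(0)}=\int_0^\infty\ee\left(1-e^{-s(\tilde X_t-at)^+}\right)\frac{dt}t,
\end{equation}
and the part over $t>1$ is at most $\int_1^\infty t^{-1}\pp(\tilde X_t>at)\,dt<\infty$. If the linear drift of the bounded variation process $\tilde X_t-at$ is negative, then $0$ is irregular for $(0,\infty)$. By Rogozin's criterion, $\int_0^1t^{-1}\pp(\tilde X_t>at)\,dt<\infty$, and so $\kappa_a$ is bounded.

Otherwise $\tilde X_t-at=A_t-B_t$ for independent subordinators $A$ and $B$, possibly zero, where $B$ has no drift. Let $\phi_A,\phi_B$ be their Laplace exponents. By \eqref{eq:BV}, $e^{-\phi_B}$ attains equality in Jensen's inequality at $\lambda=1$, so it is outer. Multiplying $\tilde\varphi=V+U\varphi$ by $\lambda e^{\phi_B}$ gives
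\[
\lambda\,\ee e^{\lambda A_1}=\lambda e^{\phi_B}V+\lambda e^{\phi_B}U\varphi.
\]
As $\phi_B(iy)=o(|y|)$, the last term is $O(e^{-|y|})$. It is therefore the transform of a real-analytic function on $\rr$. The other term on the right lies in $N^+$ and, by the identity, is polynomially bounded on the axis. By (C), the derivative of the law of $A_1$ agrees on $(0,\infty)$ with a function analytic on $\rr$. So $A_1$ has a density on $(0,\infty)$ that extends analytically to $\rr$.

This density either is identically zero, in which case $A_1=0$, or vanishes to at most finite order at the origin. In both cases $\ee e^{-sA_1}\ge cs^{-m}$ for some $m$ and all large $s$, that is, $\phi_A(s)=O(\log s)$. Since $(\tilde X_t-at)^+\le A_t$, the part of \eqref{eq:Spitzer} over $t\le1$ is at most
\[
\int_0^1\left(1-e^{-t\phi_A(s)}\right)\frac{dt}t\le1+\log^+\phi_A(s).
\]
This proves \eqref{eq:log}.
\end{proof}

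\begin{remark}
Within the class \eqref{eq:growth}, the law of $\bx a$ is thus a function of the law of $\bs a$. The reverse fails. By \eqref{eq:exp}, Brownian motion and a suitably scaled spectrally negative stable process give the same law of $\bx a$. We do not know whether \eqref{eq:growth} can be weakened to unbounded variation.
\end{remark}

\subsection{A converse of the heavy-traffic invariance principle}
The invariance principle of \cite{SzW}, stated for L\'evy processes in \cite[Proposition 3]{KBZ}, derives convergence of suprema from a functional limit theorem and a tightness condition. Our uniqueness results allow us to argue in the opposite direction. Below, any scaling of time and space is absorbed into the processes $X^n$.

\begin{proposition}
\label{prop:converse}
Let $X,X^1,X^2,\dots$ be centred L\'evy processes, with $X$ nondeterministic. Let $\mathcal B\subset(0,\infty)$, and assume one of the following:
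\begin{enumerate}
\item[(I)] $\mathcal B$ contains an interval $(0,\beta_0)$;
\item[(II)] $X$ is not memoryless and $\inf\mathcal B=0$;
\item[(III)] $X$ is stable of index $\alpha\in(1,2)$ with positive jumps, and $\mathcal B$ has at least two elements.
\end{enumerate}
If
\[
\sup_{t\ge0}(X^n_t-\beta t)\dto\sup_{t\ge0}(X_t-\beta t)\quad\text{for every}\quad\beta\in\mathcal B,
\]
then $X^n\dto X$ in $D[0,\infty)$ with the Skorokhod $J_1$ topology.
\end{proposition}
\begin{proof}
Denote the suprema by $M^n_\beta$ and $M_\beta$, and the exponent of $X^n$ by $\psi_n$. Fix $\beta\in\mathcal B$. The Bernstein function $(\psi_n(\lambda)+\beta\lambda)\ee e^{\lambda M^n_\beta}$ is $\beta\lambda+o(\lambda)$ at the origin. By the law of large numbers its subordinator has mean $\beta$, so its modulus is at most $\beta|\lambda|$. Tightness of $M^n_\beta$ and \eqref{eq:lower} now give $|\psi_n(\lambda)|\le C|\lambda|(1+|\lambda|)$, uniformly in $n$. Hence the variables $X^n_1$ are tight. By \cite[Corollary VII.3.6]{JS}, every subsequence of $X^n$ has a further subsequence that converges in $D[0,\infty)$ to a L\'evy process $\tilde X$.

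For $\beta\in\mathcal B$, let $Y_t=\tilde X_t-\beta t$ be independent of $M_\beta$. Applying the Markov property to $X^n$ at time $T$ and passing to the limit, we get
\[
M_\beta\de\max\Big(\sup_{t\le T}Y_t,\ Y_T+M_\beta\Big).
\]
So $\sup_tY_t<\infty$, and either $Y\equiv0$ or $Y_T\to-\infty$. In the latter case, letting $T\to\infty$ gives $\sup_tY_t\de M_\beta$.

If $\tilde X$ were deterministic, it would follow that $M_\beta=0$ for all but at most one $\beta\in\mathcal B$. This is false under each of (I)--(III). Hence $\tilde X$ is an input and $\tilde M_\beta\de M_\beta$ for all $\beta\in\mathcal B$. Then $\tilde X\de X$ by Theorem~\ref{thm:main} under (II), and by Proposition~\ref{prop:two} under (III). Under (I), only memoryless $X$ remain. For these, apply Proposition~\ref{prop:mem}(i) to the drifts defined by $\Delta(a_j)=1/j$ for large $j$.
\end{proof}

\small
\begin{thebibliography}{99}
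\bibitem{BoxmaCohen} O.J. Boxma and J.W. Cohen. Heavy-traffic analysis for the $GI/G/1$ queue with heavy-tailed distributions. {\it Queueing Syst.}, 33:177--204, 1999.
\bibitem{CD} L. Chaumont and R. Doney. On distributions determined by their upward, space-time Wiener--Hopf factor. {\it J. Theoret. Probab.}, 33:1011--1033, 2020.
\bibitem{Feller} W. Feller. {\it An Introduction to Probability Theory and Its Applications}, Vol. II. Wiley, 2nd edition, 1971.
\bibitem{Garnett} J.B. Garnett. {\it Bounded Analytic Functions}. Springer, 2007.
\bibitem{JS} J. Jacod and A.N. Shiryaev. {\it Limit Theorems for Stochastic Processes}. Springer, 2nd edition, 2003.
\bibitem{KR} V.V. Kalashnikov and S.T. Rachev. Characterizations of inverse problems in queueing and their stability. {\it J. Appl. Probab.}, 23:459--473, 1986.
\bibitem{Kingman} J.F.C. Kingman. The single server queue in heavy traffic. {\it Proc. Cambridge Philos. Soc.}, 57:902--904, 1961.
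\bibitem{KBZ} K.M. Kosi\'nski, O.J. Boxma and B. Zwart. Convergence of the all-time supremum of a L\'evy process in the heavy-traffic regime. {\it Queueing Syst.}, 67:295--304, 2011. arXiv:1007.0155.
\bibitem{Kwasnicki} M. Kwa\'snicki. Random walks are determined by their trace on the positive half-line. {\it Ann. H. Lebesgue}, 3:1389--1397, 2020.
\bibitem{Kyprianou} A.E. Kyprianou. {\it Fluctuations of L\'evy Processes with Applications}. Springer, 2nd edition, 2014.
\bibitem{LR} K.-S. Lau and C.R. Rao. Integrated Cauchy functional equation and characterizations of the exponential law. {\it Sankhy\=a Ser. A}, 44:72--90, 1982.
\bibitem{LM} A.L. Lewis and E. Mordecki. Wiener--Hopf factorization for L\'evy processes having positive jumps with rational transforms. {\it J. Appl. Probab.}, 45:118--134, 2008.
\bibitem{PR} P.S. Puri and H. Rubin. A characterization based on the absolute difference of two i.i.d. random variables. {\it Ann. Math. Statist.}, 41:2113--2122, 1970.
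\bibitem{RBM} L. Ravner, O. Boxma and M. Mandjes. Estimating the input of a L\'evy-driven queue by Poisson sampling of the workload process. {\it Bernoulli}, 25:3734--3761, 2019.
\bibitem{Sato} K. Sato. {\it L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{SW} S. Shneer and V. Wachtel. Heavy-traffic analysis of the maximum of an asymptotically stable random walk. arXiv:0902.2185, 2009.
\bibitem{SzW} W. Szczotka and W.A. Woyczy\'nski. Distributions of suprema of L\'evy processes via heavy traffic invariance principle. {\it Probab. Math. Statist.}, 23:251--272, 2003.
\end{thebibliography}
\end{document}
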